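# CONTINUOUS CONDITIONAL GRADIENT METHODS WITH MEMORY AND THE MAXIMUM PRINCIPLE\*

Claude

*Autonomous unpublished manuscript*

**Abstract:** A trajectory of the continuous conditional gradient method is an exponentially weighted mean of past solutions of linearized problems. We ask which other weights may be used. Let the weight be a bounded probability density $k$ on the half-line. We prove that the method converges in value, for all convex functions with Lipschitz gradient and all closed bounded convex sets in Hilbert space, if and only if $k$ satisfies Frostman's maximum principle. An equivalent condition is that the Laplace transform of $k$ be a quotient of two Bernstein functions. When the principle fails, there is a nonoptimal periodic trajectory for a smooth strongly convex problem in finite dimension, and it can be made stable if $k$ has a finite mean. Thus every bounded nonincreasing weight may be used, whereas the overdamped methods of second and higher order can cycle. The iterative method based on Cesàro means of order $\alpha>0$ converges on this class of problems exactly when $\alpha\le1$.

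**Keywords:** Continuous methods, conditional gradient, memory kernel, maximum principle, Bernstein functions.

\* AMS Subject Classifications (2020): 90C25, 45D05, 31C15.

## 1. INTRODUCTION

We are concerned with the problem

$$J(u)\to\inf,\quad u\in U, \tag{1.1}$$

where $U$ is a nonempty closed bounded convex subset, of diameter $D$, of a real Hilbert space $H$. The function $J:H\to\mathbb R$ is convex, and its gradient $J'$ is Lipschitz with constant $L$. We write $J_*$ for the optimal value, and $\varepsilon\text{-Argmin}$ for the set of points at which a function exceeds its infimum by at most $\varepsilon$.

Jaćimović and Geary [11] proved that $J(u(t))\to J_*$ along the trajectories of

$$u'(t)+\beta(t)u(t)=\beta(t)w(t), \tag{1.2}$$

$$w(t)\in\varepsilon(t)\text{-Argmin}\{\langle J'(u(t)),z\rangle:z\in U\},\quad t\ge0, \tag{1.3}$$

when $\beta>0$, $\int_0^\infty\beta=\infty$ and $\varepsilon(t)\to0$. A change of time makes $\beta=1$. If we put $w(t)=u(0)$ for $t<0$, the formula by which they prove that $u(t)\in U$ becomes

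$$u(t)=(k*w)(t)=\int_0^\infty k(s)w(t-s)\,ds,\qquad k(s)=e^{-s}.$$

Feasibility only needs $k$ to be a probability density. Our question is what convergence needs.

By a *kernel* we mean a probability density on $\mathbb R$ that vanishes on $(-\infty,0)$. A *trajectory* is a pair

$$w:\mathbb R\to U,\qquad u=k*w, \tag{1.4}$$

where $w$ is strongly measurable and satisfies (1.3) for almost all $t\ge0$. The values of $w$ for $t<0$ are the initial data. We always have $u(t)\in U$ and

$$\|u(t+r)-u(t)\|\le D\,\|k(\cdot+r)-k\|_{L^1}. \tag{1.5}$$

In particular, when $\varepsilon$ is continuous and positive, trajectories can be built step by step with piecewise constant $w$. We call $k$ *convergent* if $J(u(t))\to J_*$ for every problem (1.1), every $\varepsilon(t)\to0$ and every trajectory.

The answer comes from potential theory. A kernel satisfies the *maximum principle* of Frostman if

$$\sup_{\mathbb R}\,k*f=\max_{\operatorname{supp}f}\,k*f\qquad\text{for all }f\in C_c^\infty(\mathbb R),\ f\ge0,\ f\not\equiv0. \tag{1.6}$$

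Our main result, Theorem 4.1, is that *a bounded kernel is convergent if and only if it satisfies* (1.6). Sufficiency is proved in Section 2 and necessity in Section 3. Section 5 treats iterative methods. For unbounded kernels we obtain the necessity of (1.6) and a sufficient condition, but not a full criterion. No convergence rate is claimed.

The method (1.2), (1.3) was later analysed by Lyapunov functions in [5] and [17]. Continuous methods of higher order are well established for gradient projection [1], [16], and their overdamped analogues for the conditional gradient are instances of (1.4). Chen and Sun [4] average the solutions of the linear problems twice, with steps of orders $n^{-p}$ and $n^{-1}$. Their proofs require $p<1$, while their experiments use $p=1$, which corresponds to one particular kernel. In the examples of [3] the iterates of the ordinary method diverge, but the values converge. Cycling of a heavy-ball variant is reported in [9]. We know of no earlier description of the averaging rules that give convergence.

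Several ideas are borrowed. The operators $M_1,M_2$ below are multipliers of the O'Shea–Zames–Falb type [18]. The closest converse result is that of Kharitenko and Scherer [13]. Using duality and a Fourier construction, they show that the multiplier test is exact when all dimensions are allowed. Their theorem concerns finite gain for rational discrete-time systems with one nonlinearity, and the test has a strict margin. Here two nonlinearities, the gradient and the linear minimization, act in series, and we also decide the cases without margin, such as the sliding window. Cycles are obtained by convex interpolation in [7]. The connection between maximum principles and quotients of negative definite functions goes back to Beurling and Deny (see [10], [12]), and Lemma 2.1 is a one-sided form of it.

## 2. SUFFICIENT CONDITIONS FOR CONVERGENCE

Write $\hat k(\lambda)=\int_0^\infty e^{-\lambda s}k(s)\,ds$. A *Bernstein function* is a function

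$$\psi(\lambda)=q+b\lambda+\int_{(0,\infty)}(1-e^{-\lambda s})\,\nu(ds),\quad\lambda>0, \tag{2.1}$$

where $q,b\ge0$ and $\nu$ is a positive measure with $\int\min\{1,s\}\,\nu(ds)<\infty$. A finite pointwise limit of Bernstein functions is a Bernstein function [15, Chapter 3].

**Lemma 2.1.** *If a kernel $k$ satisfies (1.6), then $\hat k=\psi_2/\psi_1$ for some nonzero Bernstein functions $\psi_1,\psi_2$.*

**Proof:** Fix $\delta>0$. Let $\mathcal F$ be the cone of nonnegative $f\in C_c^\infty$ supported in $(-\infty,-\delta]$. Consider the convex subset of $C_0[\delta,\infty)$ formed by the functions $s\mapsto(k*f)(-s)$ with $f\in\mathcal F$ and $(k*f)(0)=1$. By (1.6), it does not meet the open convex set $\{g:\sup g<1\}$. The latter contains all nonpositive functions, so a separating functional is positive. After normalization we obtain a probability measure $\pi$ on $[\delta,\infty)$ such that

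$$(k*f)(0)\le\int(k*f)(-s)\,\pi(ds),\quad f\in\mathcal F.$$

(If the first set is empty, any $\pi$ has this property.) Hence $k\le k*\pi$ a.e. on $(\delta,\infty)$, while $k*\pi=0$ on $(0,\delta)$.

Put $c_\delta=1-\hat\pi(1)\ge1-e^{-\delta}$ and $\psi^\delta=(1-\hat\pi)/c_\delta$. This is a Bernstein function with $\psi^\delta(1)=1$, so $\psi^\delta(\lambda)\le\max\{1,\lambda\}$. Since $k$ and $k*\pi$ both have integral one,

$$\psi^\delta(\lambda)\hat k(\lambda)=\frac1{c_\delta}\int_\delta^\infty(1-e^{-\lambda s})(k*\pi-k)(s)\,ds-\frac1{c_\delta}\int_0^\delta(1-e^{-\lambda s})k(s)\,ds.$$

The first term is a Bernstein function. The subtracted term is at most $\lambda\delta c_\delta^{-1}\int_0^\delta k$, which tends to zero with $\delta$. By Helly's theorem, $\psi^\delta\to\psi_1$ pointwise along a sequence $\delta\to0$. Then $\psi_1(1)=1$, and both $\psi_1$ and $\psi_2=\psi_1\hat k$ are Bernstein functions. The lemma is proved.

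For the rest of this section we assume that

$$\hat k=\psi_2/\psi_1,\quad\psi_1,\psi_2\text{ are nonzero Bernstein functions},\quad\psi_2\text{ is bounded}. \tag{2.2}$$

Let $q_i,b_i,\nu_i$ be the data of $\psi_i$ in (2.1). Since $\hat k(0)=1$, we have $q_1=q_2=:q$. Also $b_2=0$, and $\kappa:=q+\nu_2((0,\infty))$ is finite. Define

$$M_if(r)=qf(r)+b_if'(r)+\int\big(f(r)-f(r-s)\big)\,\nu_i(ds).$$

For every bounded $f\in C^1(\mathbb R)$ with bounded derivative,

$$M_1(k*f)=M_2f. \tag{2.3}$$

Indeed, for compactly supported $f$ both sides have the same Laplace transform. The general case follows by cutting off $f$ and using dominated convergence.

Suppose that $\nu_1$ is finite. Then $b_1>0$, because otherwise $\psi_2(\lambda)=\psi_1(\lambda)\hat k(\lambda)\to0$ as $\lambda\to\infty$, which forces $\psi_2=0$. In this case mollification shows that $k*f$ is Lipschitz and that (2.3) holds a.e. for every bounded measurable $f$. By taking scalar products, the same is true for $H$-valued $f$.

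**Lemma 2.2.** *Assume (2.2). Let $\varphi\in L^\infty(\mathbb R)$, $\varphi\ge0$, and $\operatorname{ess\,sup}_{|r|<\delta}\varphi(r)\to0$ as $\delta\to0$. If $\Phi=k*\varphi$ attains its maximum at $0$, then $q\Phi(0)=0$, and $\Phi(-s)=\Phi(0)$ for all $s\in\operatorname{supp}\nu_1$.*

**Proof:** Let $\varphi_j\ge0$ be mollifications of $\varphi$, and let $\Phi_j=k*\varphi_j$. Since $\Phi$ is uniformly continuous, $e_j=\|\Phi_j-\Phi\|_\infty\to0$. Put

$$\zeta(r)=\frac{r^2}{1+r^2},\qquad\eta_j=\sqrt{e_j}+\frac1j,\qquad G_j=\Phi_j-\eta_j\zeta.$$

The inequality $G_j(r)\ge G_j(0)$ implies $\zeta(r)\le2\sqrt{e_j}$. So for large $j$ the function $G_j$ has a point of global maximum $r_j$, and $r_j\to0$. Using $G_j'(r_j)=0$ and (2.3), we get

$$qG_j(r_j)+\int\big(G_j(r_j)-G_j(r_j-s)\big)\nu_1(ds)=M_2\varphi_j(r_j)-\eta_jM_1\zeta(r_j)\le\kappa\varphi_j(r_j)+\eta_j\|M_1\zeta\|_\infty .$$

The right-hand side tends to zero and the integrand is nonnegative. Fatou's lemma gives

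$$q\Phi(0)+\int\big(\Phi(0)-\Phi(-s)\big)\,\nu_1(ds)\le0.$$

Both terms are nonnegative and $\Phi$ is continuous. The lemma follows.

**Theorem 2.1.** *Every kernel satisfying (2.2) is convergent.*

**Proof:** For a trajectory with $\varepsilon(t)\to0$, put

$$a(t)=J(u(t))-J_*,\qquad p(t)=J'(u(t)),\qquad m(t)=\min_{z\in U}\langle p(t),z\rangle .$$

These functions are bounded, and they are uniformly continuous by (1.5). Let $\omega$ be a modulus of continuity of $p$. Define the nonnegative, uniformly bounded functions

$$\varphi_t(r)=\langle p(t),w(t+r)\rangle-m(t),\qquad\Phi_t(r)=(k*\varphi_t)(r)=\langle p(t),u(t+r)\rangle-m(t).$$

Whenever (1.3) holds at time $t+r$,

$$\varphi_t(r)\le\varepsilon(t+r)+D\|p(t+r)-p(t)\|. \tag{2.4}$$

The inequality $J(y)\ge J(x)+\langle J'(x),y-x\rangle+\frac1{2L}\|J'(y)-J'(x)\|^2$ [14, Theorem 2.1.5] gives

$$\Phi_t(0)\ge a(t),\qquad\Phi_t(r)-\Phi_t(0)\le a(t+r)-a(t)-\frac1{2L}\|p(t+r)-p(t)\|^2. \tag{2.5}$$

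Suppose that $\bar a=\limsup_{t\to\infty}a(t)>0$. Call a sequence $t_n\to\infty$ *extremal* if $a(t_n)\to\bar a$.

*Step 1. There is $h>0$ such that $t_n-h$ is extremal whenever $t_n$ is.*

If $q=0$ and $\nu_1=0$, then (2.3) reads $b_1u'(t)=\int(w(t)-w(t-s))\,\nu_2(ds)$. Hence $b_1a'(t)\le\kappa\varepsilon(t)$ for almost all $t\ge0$, and any $h$ will do.

Otherwise, take an extremal sequence and pass to a subsequence along which $\varphi_{t_n}\to\varphi$ weakly\* in $L^\infty$. Then $\Phi_{t_n}\to\Phi=k*\varphi$ pointwise. By (2.4) and (2.5),

$$0\le\varphi(r)\le D\omega(|r|)\ \text{ a.e.},\qquad\Phi(0)\ge\bar a,\qquad\Phi(r)-\Phi(0)\le\liminf_n a(t_n+r)-\bar a\le0.$$

Lemma 2.2 shows that $q=0$, so $\nu_1\ne0$. It also shows that $a(t_n-h)\to\bar a$ along the subsequence, for each positive $h\in\operatorname{supp}\nu_1$. The argument applies to every subsequence of the original sequence, which proves the claim.

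*Step 2. Averaging.*

By Step 1, there are $\tau_n\ge n$ with $a(\tau_n+jh)\ge\bar a/2$ for $j=0,\dots,n$. Let $E_n$ denote the mean over $t\in[\tau_n,\tau_n+nh]$. As $a$ is nonnegative and uniformly continuous, $E_na\ge a_0$ for some $a_0>0$ independent of $n$.

Translation by $r$ changes the mean of a bounded function by $O(|r|/n)$. In particular,

$$E_n\varphi_t(r)=E_n\big(\langle p(t-r),w(t)\rangle-m(t)\big)+O(|r|/n). \tag{2.6}$$

The first term on the right is equicontinuous in $r$. By the Arzelà–Ascoli theorem, along a subsequence there are continuous limits

$$\varphi(r)=\lim_n E_n\varphi_t(r),\qquad d(r)=\lim_n\big(E_n\|p(t+r)-p(t)\|^2\big)^{1/2}.$$

The function $d$ is even and subadditive, and $d(0)=0$. Put $\Phi=k*\varphi$. Averaging (2.4) and (2.5) yields

$$0\le\varphi\le Dd,\qquad\Phi(0)\ge a_0,\qquad d(r)^2\le2L\big(\Phi(0)-\Phi(r)\big). \tag{2.7}$$

By the parallelogram law,

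$$\lim_nE_n\|p(t+r)-2p(t)+p(t-r)\|^2=4d(r)^2-d(2r)^2.$$

Since $\varphi(0)=0$, relation (2.6) and the Cauchy–Schwarz inequality give

$$\varphi(r)+\varphi(-r)\le\sup_{z\in U}\|z\|\cdot\sqrt{4d(r)^2-d(2r)^2}. \tag{2.8}$$

*Step 3. The function $d$ vanishes.*

Subadditivity and continuity imply

$$\lim_{r\downarrow0}\frac{d(r)}r=\sup_{r>0}\frac{d(r)}r=:\gamma\in[0,\infty].$$

If $\nu_1$ is infinite, its support accumulates at $0$. By Lemma 2.2 and (2.7), $d=0$ on this support, so $\gamma=0$.

If $\nu_1$ is finite, then $u$ and $p$ are Lipschitz, so $\gamma<\infty$. Therefore $4d(r)^2-d(2r)^2=o(r^2)$, and (2.8) gives $\varphi(r)=o(|r|)$. By (2.3) and the continuity of $\varphi$, the function $\Phi$ is of class $C^1$. It has a maximum at $0$, so $\Phi(0)-\Phi(r)=o(|r|)$. Using (2.3) once more,

$$b_1\Phi'(r)\le\kappa\varphi(r)+\nu_1((0,\infty))\big(\Phi(0)-\Phi(r)\big)=o(|r|).$$

Integration over $[-r,0]$ gives $\Phi(0)-\Phi(-r)=o(r^2)$ as $r\downarrow0$. By (2.7), again $\gamma=0$.

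Thus $d=0$, and so $\varphi=0$ and $\Phi(0)=0$. This contradicts (2.7), and Theorem 2.1 is proved.

## 3. STABLE CYCLES

We now turn a violation of (1.6) into a minimization problem. The kernel need not be bounded here. Call an extremum of a smooth periodic function *simple* if it is global, is attained only once modulo the period, and has a nonzero second derivative. Simple extrema persist, and move continuously, under small perturbations in $C^2$.

**Lemma 3.1.** *Let $k$ violate (1.6). For every sufficiently large $T$ there is a $T$-periodic trigonometric polynomial $\varphi$ with mean zero such that $\varphi$ has a simple minimum at $0$ and $k*\varphi$ has a simple maximum at $0$.*

**Proof:** Take $f$ violating (1.6) and put $F=k*f$. Choose $\ell$ with $\max_{\operatorname{supp}f}F<\ell<\max F$. The function $\rho=(F-\ell)_+$ is Lipschitz and nonzero, and its support is compact and disjoint from that of $f$. Put

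$$g(r)=\int\rho(t)f(t+r)\,dt,\qquad G(r)=(k*g)(r)=\int\rho(t)F(t+r)\,dt.$$

Then $g\in C_c^\infty$, $g\ge0$, and $g=0$ on some interval $[-\delta,\delta]$. Moreover,

$$G(r)-G(0)\le\int\rho(t)\big(\rho(t+r)-\rho(t)\big)\,dt=-\tfrac12\|\rho(\cdot+r)-\rho\|_{L^2}^2.$$

Hence $0$ is the only maximum point of $G$, and $G''(0)<0$.

Let $g_T=\sum_{j\in\mathbb Z}g(\cdot+jT)$. The function $G$ and all its derivatives are integrable, so the $C^2$ norm of $k*g_T-G$ on $[-T/2,T/2]$ tends to zero as $T\to\infty$. Thus for large $T$ we have $g_T=0$ on $[-\delta,\delta]$, and $k*g_T$ has a simple maximum in $(-\delta/2,\delta/2)$.

For $|x|\le\delta$ and $\eta>0$, the function

$$\varphi_x(r)=g_T(r)+\eta\big(1-\cos(2\pi(r-x)/T)\big)$$

has a simple minimum at $x$. Fix $\eta$ so small that each $k*\varphi_x$ has a simple maximum in $(-\delta/2,\delta/2)$.

Now replace $g_T$ by a sufficiently high partial sum of its Fourier series. Both extrema remain simple and depend continuously on $x$. The minimum point stays within $\delta/2$ of $x$, and the maximum point stays in $(-\delta/2,\delta/2)$. Their difference changes sign as $x$ runs over $[-\delta,\delta]$, so they coincide for some $x$. It remains to translate this point to $0$ and subtract the mean. The lemma is proved.

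The next lemma is a routine convex extension. Its last step is the smoothing device of [6].

**Lemma 3.2.** *Let $X,P:\mathbb R/T\mathbb Z\to\mathbb R^n$ be smooth, and let $S(\theta)$ be a smooth $T$-periodic family of symmetric positive definite matrices. Suppose that*

$$X'(\theta)\ne0,\qquad S(\theta)X'(\theta)=P'(\theta),\qquad\langle P(\theta),X(\tau)-X(\theta)\rangle<0\quad(\tau\ne\theta).$$

*Then there is a strongly convex $J\in C^\infty(\mathbb R^n)$ with bounded Hessian such that $J(X(\theta))=0$, $J'(X(\theta))=P(\theta)$ and $J''(X(\theta))=S(\theta)$.*

**Proof:** The assumptions imply that $X$ is an embedding and that $\langle P,X'\rangle=0$. In a tubular neighbourhood of the curve define

$$f(X(\theta)+v)=\langle P(\theta),v\rangle+\tfrac12\langle S(\theta)v,v\rangle,\quad v\perp X'(\theta).$$

Then $f(X)=0$ and $f'(X)=P$. Differentiation gives $f''(X)X'=SX'$. The quadratic forms of $f''(X)$ and $S$ also agree on the normal space, so $f''(X)=S$.

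For a sufficiently thin closed tube $N$ and a small $\mu>0$,

$$f(x)\ge f(y)+\langle f'(y),x-y\rangle+\mu\|x-y\|^2,\quad x,y\in N. \tag{3.1}$$

For $\|x-y\|$ below a fixed small number this follows from Taylor's formula. For the other pairs it follows from the strict inequality in the hypothesis and compactness.

For $x\in\mathbb R^n$, let $F(x)$ be the maximum over $y\in N$ of the right-hand side of (3.1). Then $F=f$ on $N$, and $F-\mu\|\cdot\|^2$ is convex and globally Lipschitz. So each mollification $F_\eta$ has a bounded Hessian, with $F_\eta''\ge2\mu I$. Take $\chi\in C_c^\infty(\operatorname{int}N)$ equal to one near the curve. Since $\chi(F-F_\eta)\to0$ in $C^2$, the function $J=F_\eta+\chi(F-F_\eta)$ has the required properties for small $\eta$. The lemma is proved.

For stability we need an estimate for the renewal equation.

**Lemma 3.3.** *Let $\int sk(s)\,ds<\infty$. Let $\xi$ be continuous on $(-\infty,t_1]$ and vanish near $-\infty$, and put $y(t)=\xi(t)-\int_0^\infty e^{-s}\xi(t-s)\,ds$. Then, with suprema taken over $(-\infty,t_1]$,*

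$$|\xi(t-s)-\xi(t)|\le(2+s)\sup|y|\quad(t\le t_1,\ s\ge0),\qquad\sup|y|\le C_0\sup|\xi-k*\xi|,$$

*where $C_0$ depends only on $k$.*

**Proof:** We have $\xi(t)=y(t)+\int_{-\infty}^ty$, which gives the first inequality. It also gives $\xi-k*\xi=y+K*y$, where $K(s)=\int_s^\infty k-k(s)$ belongs to $L^1(0,\infty)$. The function

$$1+\hat K(\lambda)=\frac{(1+\lambda)(1-\hat k(\lambda))}{\lambda}$$

has no zeros in $\operatorname{Re}\lambda\ge0$. Indeed, $|\hat k(\lambda)|<1$ there for $\lambda\ne0$, and the value at $0$ is $\int sk(s)\,ds>0$. Under this condition the Paley–Wiener theorem [8, Chapter 2, Theorem 4.1] says that $K$ has a resolvent in $L^1(0,\infty)$. This gives the second inequality.

**Theorem 3.1.** *Let the kernel $k$ violate (1.6). Then there are a compact convex set $U$ in a finite-dimensional space, a strongly convex $C^\infty$ function $J$ with bounded Hessian, and a smooth periodic curve $W$ in $U$ such that, with $X=k*W$:*

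*a) $W(t)$ is the unique minimizer of $\langle J'(X(t)),z\rangle$ over $z\in U$, and $J(X(t))=0>J_*$ for all $t$.*

*If $\int sk(s)\,ds<\infty$, these objects can be chosen so that, in addition:*

*b) for every $\delta>0$ there is $\varepsilon_0>0$ with the following property. If $t_0\in\mathbb R$, and a pair (1.4) satisfies $w(t)=W(t)$ for $t<t_0$ and the inclusion in (1.3) with $\varepsilon(t)\le\varepsilon_0$ for almost all $t\ge t_0$, then $\operatorname{dist}(u(t),X(\mathbb R))\le\delta$ for all $t$.*

**Proof:** *Step 1. Two trigonometric polynomials.*

Take a large $T$, and take $\varphi$ from Lemma 3.1. Put $\Phi=k*\varphi$, $A=-\Phi''(0)>0$ and $B=\varphi''(0)>0$. We choose a $T$-periodic trigonometric polynomial $\sigma$ with mean zero such that

$$\int k(s)\sigma(s)\,ds=1,\qquad\sigma(0)<-B/A, \tag{3.2}$$

and, if $k$ has a finite mean,

$$\int(2+s)k(s)|\sigma(s)-1|\,ds\le\frac1{4C_0}. \tag{3.3}$$

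To do so, start with the periodic function $\sigma_0$ equal to $1$ on $(0,T/2)$ and $-1$ on $(T/2,T)$. As $T\to\infty$, it tends to $1$ in $L^1(k\,ds)$, and also in $L^1((2+s)k\,ds)$ if the mean is finite. This determines how large $T$ must be, independently of $\varphi$.

From the $j$-th Fejér mean of $\sigma_0$ subtract $(2+2B/A)\cos^{2j}(\pi s/T)$, and then remove the mean value. These polynomials converge to $\sigma_0$ boundedly and almost everywhere, and their values at $0$ are eventually below $-2B/A$. Take one with large $j$ and divide it by its integral against $k$, which is close to one. This gives $\sigma$.

*Step 2. The problem.*

Let $H$ be the space of real $T$-periodic trigonometric polynomials with mean zero and degree at most $\max\{\deg\varphi,\deg\sigma\}$, with the $L^2$ scalar product. Let $W(\theta)\in H$ represent evaluation at $\theta$, and put

$$U=\operatorname{conv}W(\mathbb R),\qquad X=k*W,\qquad P(\theta)=\varphi(\cdot-\theta).$$

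Let $Q(\theta)\in H$ be the polynomial whose derivative is $\sigma(\theta-\cdot)$. Then

$$\langle P(\theta),W(\theta+r)\rangle=\varphi(r),\quad\langle P(\theta),X(\theta+r)\rangle=\Phi(r),\quad\langle Q(\theta),W'(\theta-s)\rangle=\sigma(s). \tag{3.4}$$

In orthonormal coordinates, consider the two-column matrices $Z=(X',W')$ and $Y=(P',-BQ)$, evaluated at $\theta$. By (3.2) and (3.4),

$$\Gamma=Z^{\mathsf T}Y=\begin{pmatrix}A&-B\\-B&-B\sigma(0)\end{pmatrix}$$

is symmetric and positive definite. In particular, $Z$ has rank two. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of its range, and put $S=Y\Gamma^{-1}Y^{\mathsf T}+\Pi$. Then $SZ=Y$, that is,

$$SX'=P',\qquad SW'=-BQ. \tag{3.5}$$

The matrix $S$ is positive definite. Indeed, $\langle Sx,x\rangle=0$ implies $x=Zv$ and $\Gamma v=Y^{\mathsf T}x=0$, so $x=0$.

Since $\Phi$ has a simple maximum at $0$, Lemma 3.2 applies and provides $J$. Since $\varphi$ has a simple minimum at $0$, the point $W(\theta)$ is the unique minimizer of $\langle P(\theta),\cdot\rangle$ on $U$. The strongly convex function $J$ vanishes on a nonconstant curve in $U$, so $J_*<0$. This proves a).

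*Step 3. Stability.*

Below, $C$ denotes constants that depend only on $k$ and the constructed problem. For $x$ near $X(\mathbb R)$, the function $\theta\mapsto\langle J'(x),W(\theta)\rangle$ has a simple minimum at a point $\Theta(x)\in\mathbb R/T\mathbb Z$. The map $\Theta$ is smooth, and $\Theta(X(\theta))=\theta$. Differentiating $\langle J'(x),W'(\Theta(x))\rangle=0$ and using (3.5), we find

$$\nabla\Theta(X(\theta))=-B^{-1}S(\theta)W'(\theta)=Q(\theta). \tag{3.6}$$

Because the minimum is simple,

$$\|z-W(\Theta(x))\|^2\le C\langle J'(x),z-W(\Theta(x))\rangle \tag{3.7}$$

for $z\in W(\mathbb R)$, and hence by convexity for all $z\in U$. We may assume that $\delta$ is so small that all this holds within distance $2\delta$ of the curve.

Let $\eta>0$ be small and put $\varepsilon_0=\eta^4$. As long as $u(t)$ remains within distance $\delta$ of the curve, write $\theta(t)=t+\xi(t)$ for the continuous lift of $\Theta(u(t))$ with $\xi=0$ on $(-\infty,t_0]$. Define $y$ as in Lemma 3.3. Suppose that

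$$\operatorname{dist}(u(t),X(\mathbb R))\le\delta,\qquad|y(t)|\le\eta\qquad(t\le t_1). \tag{3.8}$$

Fix $t\le t_1$ and put $\Delta(s)=\xi(t-s)-\xi(t)$, so that $|\Delta(s)|\le(2+s)\eta$. By (3.7), for almost all $s\ge0$,

$$w(t-s)=W\big(\theta(t)-s+\Delta(s)\big)+O(\eta^2).$$

The remainder in the first-order Taylor formula for $W$ is at most $C\min\{|\Delta|,\Delta^2\}$. By dominated convergence, its integral against $k$ is $o(\eta)$. Thus

$$u(t)-X(\theta(t))=\int k(s)W'(\theta(t)-s)\Delta(s)\,ds+o(\eta), \tag{3.9}$$

uniformly in $t,t_0,t_1$ and $w$. In particular, $\|u(t)-X(\theta(t))\|\le C\eta$.

The map $\Theta$ has the same value at $u(t)$ and at $X(\theta(t))$. So (3.6) gives $\langle Q(\theta(t)),u(t)-X(\theta(t))\rangle=O(\eta^2)$. Together with (3.4) and (3.9), this means that $\int k\sigma\Delta=o(\eta)$. By (3.3),

$$|(\xi-k*\xi)(t)|=\Big|\int k(s)\Delta(s)\,ds\Big|\le\frac\eta{4C_0}+o(\eta).$$

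For sufficiently small $\eta$, Lemma 3.3 now gives $|y|\le\eta/2$ on $(-\infty,t_1]$, and also $C\eta\le\delta/2$. Both bounds in (3.8) have thus been halved. They hold for $t_1=t_0$, so by continuity they hold for all $t_1$. Theorem 3.1 is proved.

The failure does not depend on allowing nonconstant initial data. If $w$ is constant for $t<0$ and equals $W$ for $t\ge0$, then $u(t)-X(t)\to0$. This pair is a trajectory with $\varepsilon(t)=LD^2\int_t^\infty k\to0$.

## 4. THE CRITERION

**Theorem 4.1.** *For a bounded kernel $k$ the following conditions are equivalent:*

*a) $k$ is convergent;*

*b) $J(u(t))\to J_*$ for all trajectories with $\varepsilon=0$, in all finite-dimensional problems (1.1) with strongly convex $J\in C^\infty$;*

*c) $k$ satisfies the maximum principle (1.6);*

*d) $\hat k$ is a quotient of two nonzero Bernstein functions.*

**Proof:** Clearly a) implies b). Theorem 3.1 shows that b) implies c), and Lemma 2.1 shows that c) implies d). Finally, let $\hat k=\psi_2/\psi_1$. For $\lambda\ge1$ we have $\psi_1(\lambda)\le\lambda\psi_1(1)$ and $\hat k(\lambda)\le\|k\|_\infty/\lambda$. Hence $\psi_2$ is bounded, and Theorem 2.1 gives a). The proof is complete.

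**Corollary 4.1.** *Let $k$ be a bounded kernel.*

*a) If $k$ is nonincreasing on $(0,\infty)$, then it is convergent.*

*b) If $k$ is convergent, then $\operatorname{ess\,sup}_{(0,\delta)}k=\|k\|_\infty$ for every $\delta>0$.*

**Proof:** a) Write $k(s)=\nu((s,\infty))$ a.e. Then $\lambda\hat k(\lambda)=\int(1-e^{-\lambda s})\,\nu(ds)$, so we may take $\psi_1(\lambda)=\lambda$.

b) Let $f\ge0$ be smooth, supported in $[0,\delta]$, with integral one. Then $k*f\le\operatorname{ess\,sup}_{(0,\delta)}k$ on $\operatorname{supp}f$, and hence everywhere by (1.6). Letting $f$ run through an approximate identity finishes the proof.

**Corollary 4.2.** *Let $m\ge2$ and $\tau_1,\dots,\tau_m>0$. There is a finite-dimensional problem (1.1), with strongly convex $J\in C^\infty$, for which the method*

$$\Big(1+\tau_1\frac d{dt}\Big)\cdots\Big(1+\tau_m\frac d{dt}\Big)u(t)\in\operatorname{Argmin}\{\langle J'(u(t)),z\rangle:z\in U\}$$

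*has a nonoptimal periodic solution in $U$ that is stable in the sense of Theorem 3.1 b).*

**Proof:** The kernel of the method is the convolution of the densities $\tau_i^{-1}e^{-s/\tau_i}$. It is bounded and continuous, has a finite mean, and vanishes at $0$. By Corollary 4.1 and Theorem 4.1 it violates (1.6), so Theorem 3.1 applies.

For constant $\beta$, this covers the equation obtained by adding $\mu u''$ to the left-hand side of (1.2), where $0<4\mu\beta\le1$. Thus an inertial term, however small, destroys the convergence guarantee. The problem on which the method fails depends on $\mu\beta$.

**Example 4.1.** Neither implication in Corollary 4.1 can be reversed. The kernel of the method $u'(t)+2u(t)-u(t-1)=w(t)$ has transform $1/(\lambda+2-e^{-\lambda})$. The denominator is a Bernstein function, so this kernel is convergent. It equals $e^{-2s}$ on $[0,1]$, but $k'(1+)=1-2e^{-2}>0$.

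On the other hand, $k=\frac37\mathbf 1_{[0,1]}+\frac27\mathbf 1_{[4,6]}$ is largest near $0$ but is not convergent. Take a smooth $f$ supported in $[0,2]$, with $0\le f\le1$ and $\int f>3/2$. Then $k*f\le3/7$ on $\operatorname{supp}f$, whereas $(k*f)(6)>3/7$.

**Example 4.2.** For the exponential kernel, convergence in value only requires a convex $J\in C^1$ [11]. In Theorem 4.1 the Lipschitz condition on $J'$ cannot be dropped.

The sliding window $k=\mathbf 1_{[0,1]}$ is convergent by Corollary 4.1. Put $T=3/2$, $x=4\pi r/3$ and $\varphi(r)=(1+2\cos(x+2\pi/3))^2-3$. Then $\varphi$ has mean zero and a global minimum at $0$. For $\Phi=k*\varphi$,

$$\Phi'(r)=\varphi(r)-\varphi(r-1)=-4\sqrt3\,(1-\cos x)\sin x.$$

So $0$ is the only maximum point of $\Phi$ modulo $T$. Define $U,W,X,P$ as in the proof of Theorem 3.1, using polynomials of degree at most two, so that $H=\mathbb R^4$. Then $\langle P(\theta),X(\tau)-X(\theta)\rangle<0$ for $\tau\ne\theta$.

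We use the following result of [2]. Let $f$ and a continuous vector field $G$ be given on a compact subset of $\mathbb R^n$. Suppose that $f(x)\ge f(y)+\langle G(y),x-y\rangle$, with equality only if $G(x)=G(y)$. Then $f$ has a convex $C^1$ extension whose gradient extends $G$.

Hence there is a convex $J\in C^1(\mathbb R^4)$ with $J(X)=0$ and $J'(X)=P$. The pair $w=W$, $u=X$ is a periodic trajectory with $\varepsilon=0$. It is not optimal, because $\langle P,X-W\rangle=\Phi(0)-\varphi(0)>0$.

## 5. ITERATIVE METHODS

The stability of the cycle allows us to pass to discrete time with exact linear minimization. Let $c_{nj}\ge0$ and $\sum_{j<n}c_{nj}=1$ for $n\ge1$. Starting from $x_0\in U$, consider the method

$$w_n\in\varepsilon_n\text{-Argmin}\{\langle J'(x_n),z\rangle:z\in U\},\qquad x_{n+1}=\sum_{j=0}^{n}c_{n+1,j}\,w_j. \tag{5.1}$$

**Definition 5.1.** The method (5.1) *has kernel* $k$ if there are times $0=t_0<t_1<\cdots$, with $t_n\to\infty$ and $t_{n+1}-t_n\to0$, such that

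$$\Delta_n=\sum_{j<n}\Big|c_{nj}-\int_{t_j}^{t_{j+1}}k(t_n-t)\,dt\Big|\to0.$$

**Theorem 5.1.** *Let the method (5.1) have kernel $k$.*

*a) If $k$ is convergent and $\varepsilon_n\to0$, then $J(x_n)\to J_*$ for every problem (1.1).*

*b) Let $k$ violate (1.6) and have a finite mean, and let $c_{n0}$ be strictly decreasing in $n$. Then there are a finite-dimensional problem (1.1), with a strongly convex $C^\infty$ objective, and a feasible initial point such that $\liminf J(x_n)>J_*$ for every run with $\varepsilon_n=0$.*

**Proof:** a) Put $w(t)=w_j$ on $[t_j,t_{j+1})$ and $w(t)=w_0$ for $t<0$, and let $u=k*w$. Since $\int_{t_n}^\infty k\le\Delta_n$,

$$\|x_n-u(t_n)\|\le2\Delta_n\sup_{z\in U}\|z\|. \tag{5.2}$$

By (1.5), the numbers $e_n=\sup\{\|x_n-u(t)\|:t_n\le t\le t_{n+1}\}$ tend to zero. So we have a trajectory with tolerance $\varepsilon_n+LDe_n$ on $[t_n,t_{n+1})$, and a) follows.

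b) Take $U,J,W,X,P$ from Theorem 3.1 and its proof. Fix $\delta$ so that $J\ge J_*/2>J_*$ within distance $2\delta$ of $X(\mathbb R)$.

First we prescribe $w_j=W(t_j)$ for $j<N$, and use exact linear minimization for $j\ge N$. Put $w(t)=W(t)$ for $t<t_N$, and $w(t)=w_j$ on $[t_j,t_{j+1})$ for $j\ge N$. The difference between $W$ and its step interpolant is bounded and tends to zero at $+\infty$. The same is therefore true of the convolution of its norm with $k$. With (5.2) and (1.5), this shows that $\sup_{n\ge N}e_n\to0$ as $N\to\infty$, uniformly in the choice of the points $w_j\in U$, $j\ge N$.

Fix $N$ so that this supremum is at most $\min\{\delta,\varepsilon_0/(LD)\}$. Theorem 3.1 b), with initial time $t_N$, gives

$$J(x_n)\ge J_*/2,\quad n\ge N. \tag{5.3}$$

It remains to make the method choose the first $N$ points by itself. Add two real coordinates $z,y$, and put

$$v_0=(W(0),0,1),\qquad v_1=(W(0),1,0),\qquad\tilde U=\operatorname{conv}\big((U\times\{(0,0)\})\cup\{v_0,v_1\}\big).$$

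The numbers $z_n=c_{n0}$ decrease strictly from $z_1=1$. So there is $g\in C_c^\infty(\mathbb R;H)$ with $g=0$ on $(-\infty,z_N]$ and $g(z_n)=P(t_n)-J'(x_n)$ for $1\le n<N$. Let $\chi\in C_c^\infty(H)$ equal one near the origin, and define

$$\tilde J(x,z,y)=J(x)+\chi(x/R)\langle g(z),x\rangle+\Lambda\big(z+(z-y)^2+y^2+3y\big).$$

The Hessian in $x$ of the middle term is $O(1/R)$, and its other second derivatives are bounded for fixed $R$. Choose $R$ large, so that also $\chi(x/R)=1$ near $U$, and then choose $\Lambda$ large. Then $\tilde J$ is strongly convex with bounded Hessian.

At $v_0$ we have $\partial_z\tilde J=-\Lambda$ and $\partial_y\tilde J=7\Lambda$. For large $\Lambda$ the method started at $v_0$ therefore selects $v_1$.

At points of $\tilde U$ with $y=0$ we have $\partial_z\tilde J\ge\Lambda-C$ and $\partial_y\tilde J\ge\Lambda$, with $C$ independent of $\Lambda$. For large $\Lambda$ the method then selects a point of $U\times\{(0,0)\}$ that minimizes $\langle J'(x)+g(z),\cdot\rangle$.

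By induction, its iterates for $n\ge1$ are $(x_n,z_n,0)$, with $x_n$ as above. For $n\ge N$ their values are at least $J_*/2$ by (5.3), while $\min_{\tilde U}\tilde J\le J_*<0$. Theorem 5.1 is proved.

The Cesàro means of order $\alpha>0$ are given by

$$c_{n+1,j}=\binom{n-j+\alpha-1}{n-j}\Big/\binom{n+\alpha}{n}.$$

For $\alpha=1$, (5.1) is the usual conditional gradient method with step $1/(n+1)$.

**Corollary 5.1.** *The method (5.1) with Cesàro means of order $\alpha>0$ and $\varepsilon_n=0$ converges in value, for all problems (1.1) and all initial points, if and only if $\alpha\le1$.*

**Proof:** Take $t_j=\ln(j+1)$. If $j/n\to e^{-s}$ with $s>0$, Stirling's formula gives

$$\frac{c_{nj}}{t_{j+1}-t_j}\to k(s)=\alpha e^{-s}(1-e^{-s})^{\alpha-1}.$$

Pointwise convergence of probability densities to a probability density implies convergence in $L^1$ (Scheffé's lemma). Hence the method has kernel $k$.

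For $\alpha\le1$, the binomial series shows that $k$ is completely monotone. So $\hat k$ is a Stieltjes function, and the reciprocal of a nonzero Stieltjes function is a Bernstein function [15, Theorem 7.3]. Thus (2.2) holds with $\psi_2=1$, and Theorems 2.1 and 5.1 a) apply.

For $\alpha>1$, the kernel is bounded and continuous, has a finite mean, and vanishes at $0$. It therefore violates (1.6). Since $c_{n+1,0}=\alpha/(n+\alpha)$ is strictly decreasing, Theorem 5.1 b) applies. The corollary is proved.

Theorem 5.1 b) also covers the double averaging of [4] with $p=1$, where both steps equal $\gamma_n=\ell/(n+\ell)$, $\ell>0$. Its weights are

$$c_{n+1,j}=\gamma_j\prod_{i=j+1}^n(1-\gamma_i)\sum_{i=j}^n\gamma_i.$$

The same limit computation gives the kernel $\ell^2se^{-\ell s}$, which violates (1.6). Since $\gamma_0=1$, we also have $c_{n+1,0}\le(1-\gamma_n^2)c_{n0}$ for $n\ge1$. So for each $\ell>0$ this method fails to converge in value on some smooth strongly convex problem in finite dimension.

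Two questions remain open here. One is whether (1.6) implies convergence for every unbounded kernel. The other is how the smallest dimension in which a cycle occurs depends on the kernel.
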